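\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\GSA}{\mathrm{GSA}}
\newcommand{\GNS}{\mathrm{GNS}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Tight bounds for Hermite truncation in $L_1$\\ under bounded Gaussian surface area}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

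\begin{abstract}
A concept of Gaussian surface area at most $\Gamma$ lies within $L_1$-distance $\e$ of its Hermite truncation of degree $O(\Gamma^2/\e^4)$ (Klivans et al., 2008). Pesenti, Slot and Wiedmer (2026) lower the degree to $\tilde O(\Gamma^2/\e^2)$ by applying noise before truncating, and leave open whether plain truncation does equally well. We show that it does not: for plain truncation, the bound $O(\Gamma^2/\e^4)$ is tight up to a constant factor. More generally, we determine the worst-case error of their polynomial, up to constants, at every noise rate. If the truncation degree may depend on the concept, the worst case is $\Theta(\Gamma^2/(\e^4\log^2(1/\e)))$, and it is attained by an orthant. No fixed summation method, such as that of Fej\'er or de la Vall\'ee Poussin, improves the exponent $4$. Our main example is a Kakeya-type construction based on the zeros of a Chebyshev polynomial.
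\end{abstract}

\section{Introduction}

An \emph{agnostic learner} for a class of concepts $f:\R^n\to\{\pm1\}$ receives arbitrarily labeled examples, and has to predict labels within $\e$ of the accuracy of the best concept in the class. For Gaussian examples, this is essentially a problem of approximation theory. If every concept is $\e$-close in $L_1$ to a polynomial of degree $d$, then $L_1$-regression succeeds in time $n^{O(d)}\cdot\mathrm{poly}(1/\e)$~\cite{KKMS08}, and statistical query algorithms cannot do much better~\cite{DKPZ21}. Best approximations in $L_1$ are rarely explicit, so bounds on $d$ are proved by analyzing a candidate polynomial. We determine how well the standard candidates perform on concepts of \emph{Gaussian surface area} (GSA) at most $\Gamma$.

\subsubsection*{Truncation with and without smoothing}
The first candidate is the \emph{Hermite truncation} $\Pi_df$, the orthogonal projection of $f$ onto the polynomials of degree at most $d$. Klivans, O'Donnell and Servedio~\cite{KOS08} prove that
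\begin{equation}\label{eq:KOS}
 \|f-\Pi_df\|_1\le\|f-\Pi_df\|_2\le O(1)\cdot\big(\Gamma/\sqrt d\big)^{1/2},
\end{equation}
which gives error $\e$ at degree $O(\Gamma^2/\e^4)$. The second candidate is $\Pi_dT_\rho f$, where $T_\rho$ is the Ornstein-Uhlenbeck (noise) operator. Adapting an idea of~\cite{FKV20}, Pesenti, Slot and Wiedmer~\cite{PSW26} show that for a suitable $\rho$ it has error $\e$ already at degree $O(\Gamma^2\log(1/\e)/\e^2)$. A similar bound holds for nonnegative polynomials~\cite{LMZ26}. No polynomial can do much better, as degree $\Omega(\Gamma^2/\e^2)$ is needed for polynomial threshold functions~\cite{DKPZ21,Kan11}.

\subsubsection*{Is smoothing necessary?}
There is reason to suspect that the gain of~\cite{PSW26} comes from the analysis alone. The first inequality in~\eqref{eq:KOS} is tight only if the error is spread over a constant fraction of the space, whereas one expects it to sit near the boundary of the concept. For origin-centered halfspaces, \cite[Proposition~4.1]{PSW26} confirms the suspicion: the $L_2$-error of $\Pi_df$ has order $d^{-1/4}$, but its $L_1$-error is $O(\log d/\sqrt d)$. In~\cite[Section~4.1]{PSW26} it is left open whether there is any concept for which $\Pi_df$ falls short of the guarantee for $\Pi_dT_\rho f$.

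We resolve this by showing that \emph{both inequalities in~\eqref{eq:KOS} can be tight at the same time}, up to absolute constants. We then examine two natural ways of repairing truncation: choosing the degree separately for each concept, and averaging over degrees. The first saves a factor of order $\log^2(1/\e)$ and no more. Neither changes the exponent of $\e$, even for convex concepts. Table~\ref{tab} summarizes the resulting degree bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
\textbf{polynomial} & \textbf{previous UB} & \textbf{this work}\\
\hline
$\Pi_df$, one $d$ for all $f$ & $O(\Gamma^2/\e^4)$~\cite{KOS08} & $\Theta(\Gamma^2/\e^4)$\\
$\Pi_df$, best $d$ for each $f$ & $O(\Gamma^2/\e^4)$~\cite{KOS08} & $\Theta\big(\Gamma^2/(\e^4\log^2(1/\e))\big)$\\
$\Pi_dT_\rho f$, one $(d,\rho)$ for all $f$ & $O(\Gamma^2\log(1/\e)/\e^2)$~\cite{PSW26} & $\Theta(\Gamma^2\log(1/\e)/\e^2)$\\
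\hline
\end{tabular}
\caption{Worst-case degree needed for $L_1$-error $\e$ on concepts of GSA at most $\Gamma$. In each row, the lower bound that follows from~\cite{DKPZ21} is $\Omega(\Gamma^2/\e^2)$.}
\label{tab}
\end{table}

\subsection{Main results}
We write $a\asymp b$ if $a/b$ lies between two positive absolute constants, and $\e_0$ for a small absolute constant. Let
\[
 \cE(\Gamma,d,\rho)\coloneqq\sup\big\{\|f-\Pi_dT_\rho f\|_1 \;:\; n\ge1,\ f:\R^n\to\{\pm1\},\ \GSA(f)\le\Gamma\big\}.
\]
Plain truncation is the case $\rho=1$. Our main theorem determines this quantity.

\begin{theorem}\label{thm:main}
For all $\Gamma\ge1$, integers $d\ge\Gamma^2$ and $\rho\in[0,1]$,
\[
 \cE(\Gamma,d,\rho)\asymp\min\big\{1,\Gamma\sqrt{1-\rho}\big\}+\rho^d\cdot\big(\Gamma/\sqrt d\big)^{1/2}.
\]
In particular, some concept $f$ with $\GSA(f)\le\Gamma$ has $\|f-\Pi_df\|_1=\Omega(\Gamma^{1/2}d^{-1/4})$.
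\end{theorem}

\begin{corollary}\label{cor:degree}
Let $\Gamma\ge1$ and $0<\e\le\e_0$. The least $d$ with $\cE(\Gamma,d,1)\le\e$ is $\Theta(\Gamma^2/\e^4)$. The least $d$ with $\cE(\Gamma,d,\rho)\le\e$ for some $\rho$ is $\Theta(\Gamma^2\log(1/\e)/\e^2)$.
\end{corollary}

The concept in Theorem~\ref{thm:main} is tailored to one degree, and the $L_1$-error of $\Pi_df$ need not be monotone in $d$. So it could still be that every concept has \emph{some} good truncation of low degree. Let $d_\e(f)\coloneqq\min\{d:\|f-\Pi_df\|_1\le\e\}$. An \emph{orthant} is a set of the form $\prod_i(-\infty,t_i]$.

\begin{theorem}\label{thm:best}
For all $\Gamma\ge1$ and $0<\e\le\e_0$,
\[
 \sup_{\GSA(f)\le\Gamma}d_\e(f)\asymp\frac{\Gamma^2}{\e^4\log^2(1/\e)}.
\]
The lower bound is attained by the $\pm1$-indicator of an orthant.
\end{theorem}

For Fourier series, the defects of partial sums are cured by averaging. We define a \emph{summation method} to be a finite signed measure $\nu$ on $(0,1]$ of total mass $1$, and put $S_d^\nu\coloneqq\int\Pi_{\lfloor rd\rfloor}\dd\nu(r)$. This covers the means of Fej\'er, Riesz and de la Vall\'ee Poussin, and all smooth cutoffs. It also covers $\Pi_dT_\rho$ with $\rho=e^{-a/d}$ for a constant $a$.

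\begin{theorem}\label{thm:summation}
Fix a summation method $\nu$. For $\Gamma\ge1$ and $\Gamma/\sqrt d\to0$, there is a $\pm1$-indicator $f$ of an orthant with $\GSA(f)\le\Gamma$ and
$\|f-S^\nu_df\|_1\ge(\Gamma/\sqrt d)^{1/2+o(1)}$.
\end{theorem}

All of these examples are high-dimensional. At the price of a logarithmic factor, plain truncation fails on the real line as well.

\begin{proposition}\label{prop:line}
Let $\Gamma\ge1$ and let $\eta\coloneqq\Gamma/\sqrt d$ be sufficiently small. There is an $f:\R\to\{\pm1\}$ with $\GSA(f)\le\Gamma$ and $\|f-\Pi_df\|_1=\Omega\big(\sqrt\eta/\log^{3/4}(1/\eta)\big)$.
\end{proposition}

Our lower bounds concern these specific polynomials. They do not imply new hardness results for learning, since $L_1$-regression optimizes over all polynomials of a given degree.

\subsection*{Outline}
Section~\ref{sec:prelims} fixes notation and states two lemmas used in the constructions. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, along with Corollary~\ref{cor:degree} and Proposition~\ref{prop:line}. Section~\ref{sec:orthant} proves Theorems~\ref{thm:best} and~\ref{thm:summation}. Section~\ref{sec:comparison} relates our arguments to earlier ones, and Appendix~\ref{app} contains the deferred proofs.

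\section{Hermite analysis and two general lemmas}\label{sec:prelims}

\subsection{Hermite analysis}
Let $\gamma$ be the standard Gaussian measure on $\R^n$, let $\varphi_n$ be its density, and let $\varphi=\varphi_1$. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\gamma$. \emph{The norm $\|\cdot\|$ without subscript is the $L_2$-norm for Lebesgue measure}, and $|B|$ is the Lebesgue measure of a set $B$. Fourier transforms are unitary, and $D=-i\,\mathrm d/\mathrm ds$. The letters $c,C$ denote positive constants that may change between occurrences; they are absolute unless stated otherwise.

The operator $N=-\Delta+x\cdot\nabla$ multiplies each Hermite polynomial by its degree. Thus $T_\rho=\rho^N$ and $\Pi_a=\one_{N\le a}$, where we allow real $a$. We use the following standard facts (see~\cite[Chapter~11]{OD14} for background). The operator $T_\rho$ is a contraction on $L_1$. Polynomials of degree $d$ satisfy $\|\nabla p\|_2\le\sqrt d\,\|p\|_2$. By hypercontractivity,
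\begin{equation}\label{eq:hyper}
 \|\Pi_d\one_A\|_2^2\le3^d\,\|T_{1/\sqrt3}\one_A\|_2^2\le3^d\gamma(A)^{3/2}.
\end{equation}
Finally, $N$ is conjugate to the harmonic oscillator:
\begin{equation}\label{eq:osc}
 \sqrt{\varphi_n}\cdot N\big(F/\sqrt{\varphi_n}\big)=\big(-\Delta+|x|^2/4-n/2\big)F.
\end{equation}

\subsection{Gaussian surface area and noise sensitivity}
Write $A_\delta$ for the set of points at distance at most $\delta$ from $A$. Then $\GSA(A)\coloneqq\lim_{\delta\downarrow0}\gamma(A_\delta\setminus A)/\delta$ and $\GSA(f)\coloneqq\GSA(\{f=1\})$. As in~\cite{KOS08,PSW26}, we consider Borel sets whose boundary is null and for which the limit exists. For a compact domain with smooth boundary, $\GSA(A)$ is the surface integral of $\varphi_n$ over $\partial A$.

The noise sensitivity $\GNS_{1-\rho}(f)$ is the probability that $f$ differs on a pair of $\rho$-correlated standard Gaussians. By~\cite[Lemma~2.3]{PSW26} and~\cite[Corollary~14]{KOS08}, every concept satisfies
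\begin{equation}\label{eq:GNS}
 \|f-T_\rho f\|_1=\langle f,f-T_\rho f\rangle=2\,\GNS_{1-\rho}(f)\le2\sqrt{\pi(1-\rho)}\cdot\GSA(f).
\end{equation}
Taking $\rho=e^{-1/d}$ and using $\|f-T_\rho f\|_2^2\le2\|f-T_\rho f\|_1$ gives~\eqref{eq:KOS}.

\subsection{Unions of independent copies}
The first lemma converts $L_2$-error into $L_1$-error. It applies to the part of the error that has small amplitude: over many independent copies, this part adds up as in the central limit theorem.

\begin{lemma}[see Appendix~\ref{app:union}]\label{lem:union}
Let $R=r(N)$, where $r$ is real, $r(0)=0$ and $|r|\le M$. Let $A\subseteq\R^n$ have measure $\mu=\gamma(A)$ with $0<\mu\le\eta\le1$. Put $k=\lfloor\eta/\mu\rfloor\ge\eta/(2\mu)$ and
$U=\{(x_1,\dots,x_k)\in(\R^n)^k: x_i\in A\text{ for some }i\}$. Then
\[
 \|R\one_U\|_1\ge\frac{\sqrt k}{4}\,\big\|\min\{|R\one_A|,\eta\}\big\|_2-(M+1)\eta.
\]
\end{lemma}

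Since $\gamma(U_\delta)=1-(1-\gamma(A_\delta))^k$, we also have $\GSA(U)\le k\cdot\GSA(A)$.

\subsection{From Hermite truncation to Fourier truncation}
The second lemma lets us replace $\Pi_d$ by a Fourier cutoff on the line. It takes the place of pointwise asymptotics for Hermite polynomials, and its constants do not depend on the dimension.

\begin{lemma}[see Appendix~\ref{app:transfer}]\label{lem:transfer}
Let $\cA$ be a real affine function of $N$, and let $\cB$ be a real polynomial in $D$. Let $J:L_2(\R,\mathrm ds)\to L_2(\R^n,\gamma)$ be a linear isometry such that $w\mapsto\sqrt{\varphi_n}\,Jw$ is continuous between the Schwartz spaces. Suppose that a Schwartz function $w$ satisfies
\[
 \|(\cA J-J\cB)e^{i\tau\cB}w\|_2\le\delta(1+\tau^2)\qquad(\forall\tau\in\R).
\]
Then, for all $a\in\R$ and $h\in(0,1]$,
\[
 \|\one_{\cA\le a}Jw-J\one_{\cB\le a}w\|_2\le C\delta h^{-3}+2\,\|\one_{|\cB-a|\le h}\,w\|.
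\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Most of the work goes into the following statement.

\begin{proposition}\label{prop:core}
There are constants $\eta_0,C_0>0$ such that, for $0<\eta\le\eta_0$ and $d\ge1/\eta$, some concept $f$ with $\GSA(f)\le C_0\eta\sqrt d$ satisfies
\[
 \|(I-\Pi_d)T_\rho f\|_1\ge c\,\rho^d\sqrt\eta\qquad\text{for all }\rho\in[1-d^{-3/4},1].
\]
\end{proposition}

We argue by duality. First, we construct a function $g$ of small amplitude such that $\Pi_dg$ carries a constant share of the $L_2$-mass at a single, much larger amplitude. Then we apply Lemma~\ref{lem:union} to a superlevel set of $\Pi_dg$.

The function $g$ is a segment of a narrow beam that travels along a coordinate axis, with parameter $s$. On such a beam, $\Pi_d$ acts like a Hilbert transform in $s$. It therefore moves a constant share of the mass from the segment $s\in[2,3]$ to the segment $s\in[-1,1]$. We need the volume of the cross-section to be roughly constant on much of $[-1,1]$, and far larger on $[2,3]$. If the beam focuses in its $j$-th transverse direction at $s=s_j$, this volume is proportional to $\prod_j|s-s_j|$. So we let the $s_j$ be the zeros of a Chebyshev polynomial.

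In Sections~\ref{sec:beam} and~\ref{sec:set}, $\eta$ is sufficiently small, and $o(1)$ denotes a quantity that tends to $0$ as $\eta\to0$, uniformly over $d\ge1/\eta$.

\subsection{The Chebyshev beam}\label{sec:beam}
Set
\[
 m=\lceil4\log_2(1/\eta)\rceil,\qquad n=m+1,\qquad\lambda=\sqrt{d+n/2},\qquad\ell=m^6/\sqrt\lambda.
\]
Then $m=O(\log\lambda)$ and $\lambda\asymp\sqrt d$. We write points of $\R^n$ as $(s,y)\in\R\times\R^m$. Let $Q(s)=2^{m-1}\prod_{j=1}^m(s-s_j)$ be the Chebyshev polynomial, $Q(\cos\theta)=\cos(m\theta)$. The cross-sections of the beam are the boxes
\[
 B_s\coloneqq\big\{y\in\R^m:|y_j|\le\ell|s-s_j|/2\text{ for all }j\big\},\qquad|B_s|=2^{1-m}\ell^m|Q(s)|.
\]

\begin{lemma}[see Appendix~\ref{app:beam}]\label{lem:profile}
There is a solution $\psi(s,y)$ of $2i\lambda\,\partial_s\psi+\Delta_y\psi=0$, whose Fourier transform in $y$ is smooth and supported in a fixed compact set, such that for every $s\in\R$:
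\begin{enumerate}[label=(\roman*),noitemsep]
 \item $\|\psi(s,\cdot)\|=1$ and $\|\partial_s\psi(s,\cdot)\|+\|\partial_s^2\psi(s,\cdot)\|+\||y|^2\psi(s,\cdot)\|\le Cm^{26}(1+s^2)$;
 \item if $|s-s_j|\ge1/(2m^2)$ for all $j$, then $\big\||\psi(s,\cdot)|-|B_s|^{-1/2}\one_{B_s}\big\|\le C/m$.
\end{enumerate}
\end{lemma}

By (i), the map
\[
 Jw(s,y)\coloneqq w(s)\,e^{i\lambda s}\,\psi(s,y)\big/\sqrt{\varphi_n(s,y)}
\]
is an isometry, and it has the continuity property required in Lemma~\ref{lem:transfer}. Fix a smooth $\chi\ge0$ supported in $[2,3]$ with $\|\chi\|=1$, and let $q\coloneqq\one_{D\le0}\,\chi$. Then $\|q\|\le1$ and
\begin{equation}\label{eq:q}
 q(s)=\frac1{2\pi i}\int\frac{\chi(r)}{s-r}\dd r\qquad(s\notin[2,3]).
\end{equation}

\begin{lemma}\label{lem:hilbert}
We have $\|\Pi_dJ\chi-Jq\|_2\le C\lambda^{-1/14}$ and $\|(N-d)J\chi\|_2\le C\lambda$.
\end{lemma}
\begin{proof}
Let $\cA=(N-d)/(2\lambda)$, so that $\Pi_d=\one_{\cA\le0}$. The equation for $\psi$ gives
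\[
 (-\Delta-\lambda^2)(e^{i\lambda s}w\psi)=e^{i\lambda s}\big(-2i\lambda w'\psi-\partial_s^2(w\psi)\big).
\]
Together with~\eqref{eq:osc} and $\lambda^2=d+n/2$, this yields
\[
 \sqrt{\varphi_n}\,(\cA J-JD)w=\frac{e^{i\lambda s}}{2\lambda}\Big(-\partial_s^2+\frac{s^2+|y|^2}4\Big)(w\psi).
\]
The function $e^{i\tau D}\chi=\chi(\cdot+\tau)$ is supported in $|s|\le3+|\tau|$. By Lemma~\ref{lem:profile}(i), the hypothesis of Lemma~\ref{lem:transfer} therefore holds for $\cB=D$ and $w=\chi$, with $\delta=Cm^{26}/\lambda\le C\lambda^{-1/2}$. As $\hat\chi$ is bounded, $\|\one_{|D|\le h}\chi\|\le C\sqrt h$. Taking $a=0$ and $h=\lambda^{-1/7}$ proves the first claim. The second follows from $\|\cA J\chi\|_2\le\|\chi'\|+\delta$.
\end{proof}

\begin{lemma}\label{lem:witness}
There are a number $0<\mu_0\le2\eta^4$ and a real function $g=g_1+g_2$ on $\R^n$ such that
\begin{enumerate}[label=(\alph*),noitemsep]
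 \item $\|g\|_2\le1$ and $\|(N-d)g\|_2\le C\sqrt d$;
 \item $\|g_1\|_2\le1$, $\|g_1\|_\infty\le C\eta^2/\sqrt{\mu_0}$ and $\|g_2\|_2=o(1)$;
 \item $\gamma\{\Pi_dg>c/\sqrt{\mu_0}\}\ge c\mu_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_0=(2\pi)^{-n/2}2^{1-m}\ell^m\le2\eta^4$. For $s\in[-1,3]$ and $y\in B_s$ we have $|y|^2\le4m\ell^2\le1$, and so
\begin{equation}\label{eq:volume}
 \varphi_n(s,y)\,|B_s|\asymp\mu_0\,|Q(s)|.
\end{equation}
Let $G=\{s\in[-1,1]:|Q(s)|\ge1/2\}$. Since $|Q|\le1$ on $[-1,1]$ and $\int_{-1}^1Q^2=1-\frac1{4m^2-1}\ge\frac23$, we have $|G|\ge1/6$. Since $|Q'|\le m^2$ on $[-1,1]$, Lemma~\ref{lem:profile}(ii) applies to every $s\in G$. It also applies to every $s\in[2,3]$.

We will choose $g$ among the four functions $\pm\operatorname{Re}J\chi$, $\pm\operatorname{Im}J\chi$. All of them satisfy (a), by Lemma~\ref{lem:hilbert}.

For (b), note that $|J\chi|$ is within $C/m$ in $L_2(\gamma)$ of $\chi(s)(\varphi_n|B_s|)^{-1/2}\one_{B_s}(y)$. On $[2,3]$ we have $Q\ge2^{m-1}\ge\eta^{-4}/2$. By~\eqref{eq:volume}, the last function is thus at most $C\eta^2/\sqrt{\mu_0}$. Clipping $g$ at this absolute value gives $g_1$, and $\|g-g_1\|_2\le C/m$.

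For (c), let $E=\{(s,y):s\in G,\ y\in B_s\}$. By~\eqref{eq:volume}, $\gamma(E)\asymp\mu_0$. By Lemmas~\ref{lem:hilbert} and~\ref{lem:profile}(ii), the restriction of $|\Pi_dJ\chi|$ to $E$ is within $o(1)$ in $L_2(\gamma)$ of $|q(s)|(\varphi_n|B_s|)^{-1/2}$. By~\eqref{eq:q} and~\eqref{eq:volume}, this function is at least $c'/\sqrt{\mu_0}$ on $E$, for a constant $c'>0$. Markov's inequality gives $|\Pi_dJ\chi|\ge c'/(2\sqrt{\mu_0})$ on all of $E$ except for a subset of measure $o(\mu_0)$. As $\Pi_d$ commutes with taking real and imaginary parts, one of the four choices of $g$ satisfies (c).
\end{proof}

\subsection{From the beam to a concept}\label{sec:set}
\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $W=\Pi_dg$, and let $a=c/\sqrt{\mu_0}$ be the level in Lemma~\ref{lem:witness}(c). We have $\|W\|_2\le1$ and $\|\nabla W\|_2\le\sqrt d$. Multiply $W$ by a sufficiently wide smooth cutoff with values in $[0,1]$. This gives a compactly supported $\widetilde W$ with $\|\nabla\widetilde W\|_2\le2\sqrt d$ and $\gamma\{\widetilde W>a\}\ge c\mu_0$. Also $\gamma\{\widetilde W\ge a/2\}\le4/a^2$. By the coarea formula and Cauchy-Schwarz,
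\[
 \int_{a/2}^a\Big(\int_{\{\widetilde W=u\}}\varphi_n\Big)\dd u\le\int_{\{\widetilde W\ge a/2\}}|\nabla\widetilde W|\dd\gamma\le\frac{4\sqrt d}a.
\]
By Sard's theorem, there is a regular value $u\in[a/2,a]$ for which the inner integral is at most $16\sqrt d/a^2$. The set $A=\{\widetilde W\ge u\}$ is compact with smooth boundary, and
\[
 \mu\coloneqq\gamma(A)\asymp\mu_0,\qquad\GSA(A)\le C\mu\sqrt d,\qquad\langle\one_A,W\rangle\ge a\mu/2\ge c\sqrt\mu.
\]

Let $R=\rho^{-d}(I-\Pi_d)T_\rho$. Its multiplier $r(j)=\rho^{j-d}\one_{j>d}$ takes values in $[0,1]$, so $X\coloneqq R\one_A$ has $\|X\|_2\le\sqrt\mu$. Moreover, $|r(j)-\one_{j>d}|\le(1-\rho)|j-d|$. By Lemma~\ref{lem:witness}(a),
\[
 \|Rg-(g-W)\|_2\le d^{-3/4}\,\|(N-d)g\|_2=o(1).
\]
By Lemma~\ref{lem:witness}(b), $|\langle\one_A,g\rangle|=o(\sqrt\mu)$. Hence
\[
 |\langle X,g\rangle|=|\langle\one_A,Rg\rangle|\ge\langle\one_A,W\rangle-o(\sqrt\mu)\ge c\sqrt\mu.
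\]
On the other hand, $|X|\le\min\{|X|,\eta\}+X^2/\eta$. Using (b) once more,
\[
 |\langle X,g\rangle|\le\|\min\{|X|,\eta\}\|_2+\|g_1\|_\infty\cdot\frac\mu\eta+\|g_2\|_2\sqrt\mu=\|\min\{|X|,\eta\}\|_2+o(\sqrt\mu).
\]
We conclude that $\|\min\{|X|,\eta\}\|_2\ge c\sqrt\mu$. As $\mu\le C\eta^4\le\eta$, Lemma~\ref{lem:union} applies. It gives a set $U$ with $\|R\one_U\|_1\ge c\sqrt\eta-2\eta\ge c\sqrt\eta/2$ and $\GSA(U)\le(\eta/\mu)\,\GSA(A)\le C\eta\sqrt d$. Take $f=2\cdot\one_U-1$.
\end{proof}

\subsection{Completing the proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We split the error as
\begin{equation}\label{eq:split}
 f-\Pi_dT_\rho f=(f-T_\rho f)+(I-\Pi_d)T_\rho f.
\end{equation}
By~\eqref{eq:GNS}, the first part has $L_1$-norm at most $C\min\{1,\Gamma\sqrt{1-\rho}\}$. The second part has $L_2$-norm at most $\rho^d\|f-\Pi_df\|_2$. With~\eqref{eq:KOS}, this proves the upper bound.

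For the lower bound, we first check that the two parts cannot cancel. The operator $(I-\Pi_d)T_\rho$ is positive semidefinite, so
\[
 \|f-\Pi_dT_\rho f\|_1\ge\langle f,f-\Pi_dT_\rho f\rangle\ge\langle f,f-T_\rho f\rangle=\|f-T_\rho f\|_1.
\]
By~\eqref{eq:split}, it follows that also $\|f-\Pi_dT_\rho f\|_1\ge\frac12\|(I-\Pi_d)T_\rho f\|_1$.

The square wave $f(x)=\sign\sin(\Gamma x)$ has $\GSA(f)\le\Gamma$ and $\GNS_{1-\rho}(f)\ge c\min\{1,\Gamma\sqrt{1-\rho}\}$; see Appendix~\ref{app:wave}. So $\cE$ is at least a constant times the first term in the theorem. If $1-\rho>d^{-3/4}$ we are done, since the first term is then at least $d^{-3/8}$ and the second is at most $\exp(-d^{1/4})$.

Now let $1-\rho\le d^{-3/4}$, $c_0=\min\{\eta_0,1/C_0\}$ and $\eta=c_0\Gamma/\sqrt d$. If $d\ge c_0^{-2}$, then $d\ge1/\eta$, and Proposition~\ref{prop:core} shows that $\cE$ is at least a constant times the second term. If $d<c_0^{-2}$, then $\cE\ge c$, because $\GSA(\sign)\le1$ and $\sign$ has positive $L_1$-distance from the polynomials of degree at most $c_0^{-2}$. This suffices, as both terms are at most $1$.
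\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
The upper bounds are those of~\cite{KOS08,PSW26}. Suppose that $\cE(\Gamma,d,\rho)\le\e$. Clearly $d\ge1$. If $d<\Gamma^2$, then $\cE(\Gamma,d,\rho)\ge\cE(\sqrt d,d,\rho)\ge c>\e$. So $d\ge\Gamma^2$, and Theorem~\ref{thm:main} gives
\[
 1-\rho\le C\e^2/\Gamma^2\qquad\text{and}\qquad\rho^d\,(\Gamma/\sqrt d)^{1/2}\le C\e.
\]
For $\rho=1$, this says that $d=\Omega(\Gamma^2/\e^4)$. For general $\rho$, either $d\ge\Gamma^2/\e^3$ or $e^{-2d(1-\rho)}\le\rho^d\le C\e^{1/4}$. In both cases $d=\Omega(\Gamma^2\log(1/\e)/\e^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
The proof of Lemma~\ref{lem:hilbert} also works without transverse variables, that is, with $n=1$, $\psi=1$, $\lambda=\sqrt{d+1/2}$ and $\delta=C/\lambda$. Here $\lambda\ge1/\eta$. The function $g=\operatorname{Re}J\chi=\chi(s)\cos(\lambda s)/\sqrt{\varphi(s)}$ is bounded by an absolute constant. For $s\ge4$, \eqref{eq:q} gives $\operatorname{Re}Jq=|q(s)|\sin(\lambda s)/\sqrt{\varphi(s)}$ and $|q(s)|\asymp1/s$.

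Define $t\ge4$ by $\varphi(t)/t=\eta/2$, so that $t\asymp\sqrt{\log(1/\eta)}$. Let
\[
 A=\{s\in[t,t+1/t]:\sin(\lambda s)\ge0\}.
\]
Then $\gamma(A)\le\eta$ and $\GSA(A)\le(\frac\lambda{\pi t}+4)\varphi(t)\le\Gamma$. The interval $[t,t+1/t]$ contains many periods of $\sin(\lambda s)$, and $\varphi\asymp\varphi(t)$ on it. As $g$ vanishes on $A$,
\begin{align*}
 \|g\|_\infty\cdot\|\one_A-\Pi_d\one_A\|_1\ge\langle\one_A,\Pi_dg\rangle
 &\ge\int_A|q(s)|\sin(\lambda s)\sqrt{\varphi(s)}\dd s-C\lambda^{-1/14}\sqrt\eta\\
 &\ge c\,t^{-2}\sqrt{\varphi(t)}-C\eta^{4/7}.
\end{align*}
This is $\Omega(t^{-3/2}\sqrt\eta)$, so $f=2\cdot\one_A-1$ is as claimed.
\end{proof}

\section{Proofs of Theorems~\ref{thm:best} and~\ref{thm:summation}}\label{sec:orthant}

The lower bounds come from applying Lemma~\ref{lem:union} to a halfspace at distance $t\asymp\sqrt d$ from the origin. For small $\eta$ and $t\ge\eta^{-1/2}$, put
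\[
 u=\one_{(t,\infty)},\qquad\mu=\gamma((t,\infty)),\qquad\mu_t=\varphi(t)/t,\qquad k=\lfloor\eta/\mu\rfloor,\qquad K_{t,\eta}=(-\infty,t]^k.
\]
The usual tail bounds give $\mu_t/2\le\mu\le\mu_t\le e^{-t^2/2}\le\eta$. Therefore
\begin{equation}\label{eq:orthant}
 \eta/2\le k\mu_t\le2\eta,\qquad\gamma(K_{t,\eta})\ge1-\eta,\qquad\GSA(K_{t,\eta})\le k\varphi(t)\le2t\eta.
\end{equation}
More generally, $\prod_i(-\infty,t_i]$ has surface area at most $\sum_i\varphi(t_i)$.

\subsection{Truncating a distant halfspace}
We zoom in on the boundary point using the variable $s=t(t-x)$, in which $\varphi(x)=\varphi(t)e^{s-s^2/(2t^2)}$. In this section, $J$ is the unitary map $Jv(x)=\sqrt{t/\varphi(x)}\,v(s)$, and
\[
 \cB=D^2+\tfrac14,\qquad w(s)=e^{s/2}\one_{s<0},\qquad\hat w(\xi)=\frac{1}{\sqrt{2\pi}\,(1/2-i\xi)}.
\]

\begin{lemma}\label{lem:halfspace}
For all $a\ge0$, we have $\|\Pi_au-\sqrt{\mu_t}\,J\one_{\cB\le a/t^2}w\|_2\le Ct^{-1/12}\sqrt{\mu_t}$.
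\end{lemma}
\begin{proof}
We have $J^{-1}u=\sqrt{\mu_t}\,e^{-s^2/(4t^2)}w$, so $\|u-\sqrt{\mu_t}Jw\|_2\le Ct^{-2}\sqrt{\mu_t}$. For $\cA=N/t^2$, substituting $x=t-s/t$ in~\eqref{eq:osc} gives
\[
 J^{-1}\cA J-\cB=-\frac{s+1}{2t^2}+\frac{s^2}{4t^4}.
\]
Fix a smooth compactly supported $\zeta$ that equals $1$ near $0$. For $\sigma\in(0,1]$, define the Schwartz function $w_\sigma$ by $\hat w_\sigma(\xi)=\zeta(\sigma\xi)\hat w(\xi)$. Then $\|w-w_\sigma\|\le C\sqrt\sigma$, and
\[
 \|(1+s^2)e^{i\tau\cB}w_\sigma\|=\big\|(1-\partial_\xi^2)(e^{i\tau\xi^2}\hat w_\sigma)\big\|\le C\sigma^{-2}(1+\tau^2).
\]
So Lemma~\ref{lem:transfer} applies to $w_\sigma$ with $\delta=C(t\sigma)^{-2}$. For every $b\in\R$, the set $\{\xi:|\xi^2-b|\le h\}$ has measure at most $C\sqrt h$, and $|\hat w_\sigma|\le C$. The total error is thus at most
\[
 C\sqrt{\mu_t}\,\big(t^{-2}+\sqrt\sigma+(t\sigma)^{-2}h^{-3}+h^{1/4}\big).
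\]
Take $\sigma=t^{-1/4}$ and $h=t^{-1/3}$.
\end{proof}

For a summation method $\nu$, let $\phi(z)=\nu([z,\infty))$, so that $S_d^\nu=\phi(N/d)$. For $\beta>0$, define $F_\beta$ by
\[
 \hat F_\beta(\xi)=\phi\big((\xi^2+\tfrac14)/\beta\big)\,\hat w(\xi).
\]
The next lemma bounds the error on the orthant from below by a tail of $F_\beta$.

\begin{lemma}\label{lem:tail}
Fix $\nu$ and $\beta_0$. Let $\eta$ be sufficiently small, $L=\log(1/\eta)$, $t\ge\eta^{-1/2}$, and $d=\beta t^2$ with $0<\beta\le\beta_0$. Then
\[
 \|(I-S^\nu_d)\one_{K_{t,\eta}}\|_1\ge c\sqrt\eta\,\Big(\int_{3L}^{6L}|F_\beta(s)|^2\dd s\Big)^{1/2}-C\eta^{13/24}.
\]
Here $C$ and the threshold for $\eta$ depend only on $\nu$ and $\beta_0$.
\end{lemma}
\begin{proof}
Let $Y=\sqrt{\mu_t}\,JF_\beta$. Integrating Lemma~\ref{lem:halfspace} against $\nu$ gives $\|S_d^\nu u-Y\|_2\le C\eta^{1/24}\sqrt{\mu_t}$. The function $\hat F_\beta$ is bounded and supported in $|\xi|\le\sqrt{\beta_0}$, so $|F_\beta|\le C$. On the interval $s\in[3L,6L]$ we have $s\le t$, $u=0$ and
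\[
 |Y|=e^{-s/2+s^2/(4t^2)}|F_\beta(s)|\le C\eta^{3/2}\le\eta.
\]
On this interval, $X=(I-S_d^\nu)u$ therefore satisfies $\min\{|X|,\eta\}\ge|Y|-|S^\nu_du-Y|$. Hence
\[
 \|\min\{|X|,\eta\}\|_2\ge\sqrt{\mu_t}\,\Big(\Big(\int_{3L}^{6L}|F_\beta|^2\Big)^{1/2}-C\eta^{1/24}\Big).
\]
Now apply Lemma~\ref{lem:union} with $R=I-S_d^\nu$ and $A=(t,\infty)$, and use~\eqref{eq:orthant}. The set $U$ is the complement of $K_{t,\eta}$, and $R$ annihilates constants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summation}]
As $\phi(z)\to1$ for $z\downarrow0$, we can fix $\beta=\beta(\nu)$ such that $F_\beta\ne0$. Set $t=\sqrt{d/\beta}$ and $\eta=\Gamma/(2t)$. Then $\eta\to0$, $t\ge1/(2\eta)\ge\eta^{-1/2}$, and $\GSA(K_{t,\eta})\le\Gamma$.

We use a theorem of Paley and Wiener~\cite[Theorem~XII]{PW34}: if $F\in L_2(\R)$ is nonzero and $\hat F$ vanishes on a half-line, then $\int|\log|F(s)||\,(1+s^2)^{-1}\dd s<\infty$. It implies that $\int_{3L}^{6L}|\log|F_\beta||=o(L^2)$. By Jensen's inequality,
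\[
 \frac1{3L}\int_{3L}^{6L}|F_\beta|^2\ge\exp\Big(\frac2{3L}\int_{3L}^{6L}\log|F_\beta|\Big)\ge e^{-o(L)}=\eta^{o(1)}.
\]
Lemma~\ref{lem:tail} now gives an error of at least $\eta^{1/2+o(1)}$.
\end{proof}

\subsection{One orthant for all degrees}
For plain truncation, the tail of $F_\beta$ can be computed.

\begin{lemma}\label{lem:scale}
There are constants $\eta_1,c_1>0$ such that, for $0<\eta\le\eta_1$, $t\ge\eta^{-1/2}$ and $K=K_{t,\eta}$:
\begin{enumerate}[label=(\alph*),noitemsep]
 \item if $t^2\le d\le4t^2$, then $\|\one_K-\Pi_d\one_K\|_1\ge c_1\sqrt{\eta/\log(1/\eta)}$;
 \item if $d\le t^2/16$, then $\|\one_K-\Pi_d\one_K\|_1\ge\eta/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\nu$ be the point mass at $1$, $\beta=d/t^2$, and $\alpha=\sqrt{\beta-1/4}\in[\frac12,2]$. Integrating by parts twice,
\[
 F_\beta(s)=\frac1{2\pi}\int_{-\alpha}^\alpha\frac{e^{is\xi}}{1/2-i\xi}\dd\xi=\frac1{\pi s}\operatorname{Im}\frac{e^{i\alpha s}}{1/2-i\alpha}+O(s^{-2}),
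\]
uniformly in $\alpha$. So $\int_{3L}^{6L}|F_\beta|^2\ge c/L$ for large $L$, and the claim follows from Lemma~\ref{lem:tail}.

(b) The complement of $K$ has measure $p=1-(1-\mu)^k\in[\eta/4,\eta]$. Thus $\|\one_K-\gamma(K)\|_1=2p(1-p)\ge\eta/4$. Next, $\one_K=\prod_i(1-u(x_i))$ is a product of factors of $L_2$-norm at most $1$. Each nonconstant term of $\Pi_d\one_K$ has degree between $1$ and $d$ in some coordinate. Summing over that coordinate and using~\eqref{eq:hyper},
\[
 \|\Pi_d\one_K-\gamma(K)\|_2^2\le k\,\|\Pi_du\|_2^2\le k\mu\cdot3^d\sqrt\mu\le3^{t^2/16}e^{-t^2/4}\le e^{-1/(6\eta)}.
\]
For small $\eta$, this is at most $(\eta/8)^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:best}]
We take a product of orthants, one for each dyadic scale. Let $\eta_*=C_1\e^2\log(1/\e)$, where the constant $C_1$ is so large that $c_1\sqrt{\eta_*/\log(1/\eta_*)}>\e$. Fix an integer $j_0\ge4$ with $4^{-j_0}\le\eta_1$, and let $j_1$ be the largest integer with $2^{j_1}\eta_*\le1/16$. For small $\e$, we have $\eta_*\le\eta_1$ and $j_1\ge j_0+2$. For $j_0\le j\le j_1$, set
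\[
 t_j=2^j\Gamma,\qquad\eta^{(j)}=\max\{4^{-j},\eta_*\},\qquad K_j=K_{t_j,\eta^{(j)}}.
\]
Lemma~\ref{lem:scale} applies to each $K_j$. Let $K=\prod_jK_j$ and $f=2\cdot\one_K-1$. We have
\[
 \sum_j2^j\eta^{(j)}\le2^{1-j_0}+2^{j_1+1}\eta_*\le1/4.
\]
By~\eqref{eq:orthant}, it follows that $\GSA(f)\le\Gamma$ and $\gamma(K)\ge1/2$.

Conditional expectation onto the coordinates of $K_j$ is a contraction on $L_1$ and commutes with $\Pi_d$. It maps $\one_K$ to $\frac{\gamma(K)}{\gamma(K_j)}\one_{K_j}$. Therefore
\[
 \|f-\Pi_df\|_1\ge\|\one_{K_j}-\Pi_d\one_{K_j}\|_1\qquad\text{for all $j$ and $d$}.
\]
If $t_{j_0}^2\le d\le4t_{j_1}^2$, then $d\in[t_j^2,4t_j^2]$ for some $j$, and the right-hand side exceeds $\e$ by Lemma~\ref{lem:scale}(a). If $d\le t_{j_0}^2$, then Lemma~\ref{lem:scale}(b) with $j=j_0+2$ bounds it below by $4^{-j_0-2}/8>\e$. Hence $d_\e(f)>4t_{j_1}^2>\Gamma^2/(16\eta_*)^2$, as required.
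\end{proof}

\subsection{Improving on Cauchy-Schwarz for most degrees}
It remains to show that the logarithm in Lemma~\ref{lem:scale}(a) cannot be avoided by any concept.

\begin{proposition}\label{prop:average}
Let $\Gamma\ge1$ and $\GSA(f)\le\Gamma$. Let $d_0$ be an integer with $\eta\coloneqq\Gamma/\sqrt{d_0}\le1/2$. Then
\[
 \frac1{d_0}\sum_{d=d_0}^{2d_0-1}\|f-\Pi_df\|_1\le C\sqrt{\frac{\eta}{\log(1/\eta)}}.
\]
\end{proposition}
\begin{proof}
Let $T=e^{-N/d_0}$ and $g=f-Tf$. By~\eqref{eq:GNS}, $\|g\|_1\le C\eta$ and $\|g\|_2^2\le C\eta$. For $d_0\le d<2d_0$, the points $z_d=e^{-d/d_0}$ lie in $[e^{-2},e^{-1}]$ and are $(c/d_0)$-separated. Define $h_d:[-1,1]\to[0,2]$ by $h_d(z)=1/(1-z)$ for $z<z_d$, and $h_d(z)=0$ otherwise. Then
\[
 f-\Pi_df=h_d(T)g.
\]
We approximate $h_d$ by a polynomial, which we can control in $L_1$. Cauchy-Schwarz is applied to the remainder only.

Let $m=\lceil\frac14\log_3(1/\eta)\rceil\le d_0$. Let $Z\in[-\pi,\pi]$ be distributed according to the Fej\'er kernel of degree $m$. Then $\Pr[|Z|\ge x]\le C/(1+mx)$, and so $\E|Z|\le C/\sqrt m$. The formula $p_d(\cos\theta)=\E\,h_d(\cos(\theta+Z))$ defines a polynomial $p_d$ of degree at most $m$, with $|p_d|\le2$ on $[-1,1]$. Its coefficients in the Chebyshev basis are at most $4$ in absolute value. The absolute values of the monomial coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. As $T$ is a contraction on $L_1$,
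\begin{equation}\label{eq:polypart}
 \|p_d(T)g\|_1\le C\,3^m\|g\|_1\le C\eta^{3/4}.
\end{equation}
For the remainder, note that $|h_d(z)-h_d(z')|\le C|z-z'|+2\cdot\one\{|z-z'|\ge|z-z_d|\}$. Since $\cos$ is $1$-Lipschitz,
\[
 |h_d(z)-p_d(z)|\le\frac C{\sqrt m}+\frac C{1+m|z-z_d|}.
\]
As the $z_d$ are separated, $\frac1{d_0}\sum_d|h_d(z)-p_d(z)|^2\le C/m+C/d_0\le C/m$ for every $z\in[-1,1]$. By Parseval's identity,
\[
 \frac1{d_0}\sum_d\|(h_d-p_d)(T)g\|_2^2\le\frac Cm\|g\|_2^2\le\frac{C\eta}m.
\]
Together with~\eqref{eq:polypart}, this bounds the average error by $C\eta^{3/4}+C\sqrt{\eta/m}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:best}]
Take $d_0=\lceil C_2^2\,\Gamma^2/(\e^4\log^2(1/\e))\rceil$ with $C_2\ge1$. Then $\eta\le\e^2\log(1/\e)/C_2\le\e$. By Proposition~\ref{prop:average}, some $d<2d_0$ has error at most $C\e/\sqrt{C_2}$. This is at most $\e$ if the constant $C_2$ is large enough.
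\end{proof}

\section{Comparison with previous work}\label{sec:comparison}

\subsection{Comparison to \cite{KOS08} and \cite{PSW26}}
The upper bound in Theorem~\ref{thm:main} combines the arguments of these two papers; our contribution is the lower bound. By Corollary~\ref{cor:degree}, each paper obtains the best possible degree for its own polynomial. The gain in~\cite{PSW26} is therefore due to the change of polynomial, and the behavior of origin-centered halfspaces does not extend to convex sets of the same surface area.

The orthants of Section~\ref{sec:orthant} have $e^{\Theta(d)}$ facets, and their surface area is much smaller than the general bound $O(\sqrt{\log k})$ for $k$ facets. We do not know whether $\Pi_df$ matches the bounds of~\cite{PSW26} that are stated in terms of the number of facets, or in terms of the degree of a polynomial threshold function.

\subsection{Comparison to classical results on Hermite series}
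Pollard~\cite{Pol48} showed that Hermite series need not converge in $L_p(\gamma)$ when $p\ne2$. Hebisch, Mauceri and Meda~\cite{HMM04} showed that a multiplier of $N$ whose dilates are uniformly bounded on $L_p(\gamma)$, $p\neq2$, must be holomorphic in a sector. Theorem~\ref{thm:summation} has a related cause, namely that a band-limited function cannot decay exponentially. Those results are about general functions in $L_p$. For a concept, the Hermite series always converges in $L_1(\gamma)$, and the issue is the rate under a constraint on the surface area. Lemma~\ref{lem:transfer} is a quantitative statement in the spirit of transplantation between eigenfunction expansions and Fourier integrals~\cite{KST82}.

\subsection{Comparison to \cite{Fef71} and \cite{HSSV22}}
Two ideas in Section~\ref{sec:main} come from Fefferman's counterexample for the ball multiplier~\cite{Fef71}. One is that a sharp spherical cutoff acts on a beam as a Hilbert transform. The other is to use rays that are compressed in one region and spread out in another. Fefferman obtains the compression from a planar Besicovitch set, where it is only logarithmic in the frequency $\sqrt d$. For bounded $\Gamma$ we need compression by a power of $d$, together with an amplitude that is uniform up to constants. The Chebyshev zeros provide both, using $O(\log d)$ transverse dimensions.

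The union in Lemma~\ref{lem:union} follows the pattern of the tribes function~\cite{BL85}. Axis-parallel cubes were used in~\cite{HSSV22} to prove lower bounds against \emph{all} low-degree polynomials. Our orthants play a different role: by~\cite{PSW26} they do have good approximations of degree $\tilde O(\Gamma^2/\e^2)$, and truncation misses them.

\appendix
\section{Technical proofs}\label{app}

\subsection{Unions of independent copies}\label{app:union}
\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $Z=\sum_i\one_A(x_i)$. Then $\|Z-\one_U\|_2^2\le\E[Z(Z-1)]\le\eta^2$, so $\|RZ-R\one_U\|_1\le M\eta$. Moreover $RZ=\sum_iX_i$, where the $X_i=(R\one_A)(x_i)$ are independent. They have mean zero because $r(0)=0$. Let
\[
 Y=\sum_i\min\{X_i^2,\eta^2\},\qquad v=\E Y=k\,\|\min\{|R\one_A|,\eta\}\|_2^2.
\]
If $v\le\eta^2$, the claimed lower bound is negative. Otherwise $\E Y^2\le v^2+\eta^2v\le2v^2$, and H\"older's inequality gives $\E\sqrt Y\ge(\E Y)^{3/2}(\E Y^2)^{-1/2}\ge\sqrt{v/2}$. Let $\sigma_i$ be independent uniform signs. By symmetrization and Khintchine's inequality,
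\[
 \|RZ\|_1\ge\frac12\,\E\Big|\sum_i\sigma_iX_i\Big|\ge\frac1{2\sqrt2}\,\E\Big(\sum_iX_i^2\Big)^{1/2}\ge\frac{\E\sqrt Y}{2\sqrt2}\ge\frac{\sqrt v}4.\qedhere
\]
\end{proof}

\subsection{Comparing spectral projections}\label{app:transfer}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The derivative of $\sigma\mapsto e^{i(\tau-\sigma)\cA}Je^{i\sigma\cB}w$ has norm $\|(\cA J-J\cB)e^{i\sigma\cB}w\|_2$. Integrating from $0$ to $\tau$ gives
\begin{equation}\label{eq:duhamel}
 \|e^{i\tau\cA}Jw-Je^{i\tau\cB}w\|_2\le\delta|\tau|(1+\tau^2).
\end{equation}
Fix a smooth nonincreasing function $\theta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. We can write $\theta'(x)=\int\kappa(\tau)e^{i\tau x}\dd\tau$ for a Schwartz function $\kappa$. Then
\[
 \theta(x)=1+\int\kappa(\tau)\,\frac{e^{i\tau x}-1}{i\tau}\dd\tau.
\]
Let $\theta_b(x)=\theta((x-b)/h)$. We substitute $(\cA-b)/h$ and $(\cB-b)/h$ for $x$, and apply the resulting operators to $Jw$ and $w$. The integrals converge absolutely, as these vectors lie in the domains of $\cA$ and $\cB$. By~\eqref{eq:duhamel}, for every $b$,
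\[
 \|\theta_b(\cA)Jw-J\theta_b(\cB)w\|_2\le\frac\delta h\int|\kappa(\tau)|\Big(1+\frac{\tau^2}{h^2}\Big)\dd\tau\le C\delta h^{-3}\eqqcolon\delta'.
\]
Let $\vartheta=\theta_a-\theta_{a-h}$. Pointwise, $0\le\one_{(-\infty,a]}-\theta_{a-h}\le\vartheta\le\one_{[a-h,a+h]}$. By the spectral theorem,
\[
 \|\one_{\cA\le a}Jw-J\one_{\cB\le a}w\|_2\le\|\vartheta(\cA)Jw\|_2+\delta'+\|\vartheta(\cB)w\|\le3\delta'+2\|\vartheta(\cB)w\|,
\]
and $\|\vartheta(\cB)w\|\le\|\one_{|\cB-a|\le h}\,w\|$.
\end{proof}

\subsection{The profile of the beam}\label{app:beam}
We use the standard far-field approximation for the free Schr\"odinger equation (see~\cite[Section~IX.7]{RS75}) and keep track of its error.

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Mollify $\one_{[-1/2,1/2]}$ at scale $m^{-4}$ and normalize. This gives a smooth $b\ge0$, supported in $[-1,1]$, with
\[
 \|b\|=1,\qquad\|b-\one_{[-1/2,1/2]}\|\le Cm^{-2},\qquad\|b'\|\le Cm^4,\qquad\|b''\|\le Cm^8.
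\]
Let $v_\tau(z)$ be the function with Fourier transform $b(\xi)e^{-i\tau\xi^2/2}$. Put $\omega=m^6\sqrt\lambda$ and $\tau_j=m^{12}(s-s_j)$, and define
\[
 \psi(s,y)=\prod_{j=1}^m\sqrt\omega\;v_{\tau_j}(\omega y_j).
\]
Each factor has norm $1$. The Fourier transform of $\psi$ in $y$ is
\[
 \prod_{j=1}^m\omega^{-1/2}\,b(\xi_j/\omega)\,e^{-i(s-s_j)\xi_j^2/(2\lambda)}.
\]
So $\partial_s$ acts as the Fourier multiplier $-i|\xi|^2/(2\lambda)$, which is the required equation. On the support, $|\xi|^2/(2\lambda)\le m^{13}$. Hence $\|\partial_s^r\psi(s,\cdot)\|\le m^{13r}$. Next, $\|z^2v_\tau\|=\|(be^{-i\tau\xi^2/2})''\|\le C(m^8+\tau^2)$, so
\[
 \||y|^2\psi(s,\cdot)\|\le\omega^{-2}\sum_j\|z^2v_{\tau_j}\|\le Cm^{13}(1+s^2).
\]
This proves (i).

For (ii), we use $v_\tau(z)=(2\pi i\tau)^{-1/2}\int e^{i(z-x)^2/(2\tau)}v_0(x)\dd x$ for $\tau\ne0$. Expanding the square shows that $|v_\tau(z)|=|\tau|^{-1/2}|b_\tau(z/\tau)|$, where $b_\tau$ is the Fourier transform of $e^{ix^2/(2\tau)}v_0(x)$. By Plancherel's theorem,
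\[
 \|b_\tau-b\|\le\frac{\|x^2v_0\|}{2|\tau|}=\frac{\|b''\|}{2|\tau|}.
\]
Under the hypothesis of (ii) we have $|\tau_j|\ge m^{10}/2$, so $\|b_{\tau_j}-\one_{[-1/2,1/2]}\|\le Cm^{-2}$. The modulus of the $j$-th factor of $\psi$ is therefore within $Cm^{-2}$ of the $L_2$-normalized indicator of the centered interval of length $|\tau_j|/\omega=\ell|s-s_j|$. Replacing the $m$ factors one at a time costs at most $C/m$ in total.
\end{proof}

\subsection{Noise sensitivity of a square wave}\label{app:wave}
Let $\Gamma\ge1$ and $f(x)=\sign\sin(\Gamma x)$. Then
\[
 \GSA(f)=\sum_{j\in\mathbb Z}\varphi(\pi j/\Gamma)\le\varphi(0)+\Gamma/\pi\le\Gamma.
\]
A $\rho$-correlated pair can be written as $(X+Y,X-Y)$, where $X$ and $Y$ are independent centered Gaussians of variances $(1+\rho)/2$ and $(1-\rho)/2$. Since $\sin(a+b)\sin(a-b)=\sin^2a-\sin^2b$,
\[
 \GNS_{1-\rho}(f)=\Pr\big[\,|\sin(\Gamma X)|<|\sin(\Gamma Y)|\,\big].
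\]
The variance of $\Gamma X$ is at least $1/2$, so its density modulo $\pi$ is bounded below by an absolute constant. Conditioning on $Y$, we obtain
\[
 \GNS_{1-\rho}(f)\ge c\,\E|\sin(\Gamma Y)|\ge c\min\big\{1,\Gamma\sqrt{1-\rho}\big\}.
\]

\end{document}
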